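# Below the ε⁻² Barrier: Noise-Optimal Last-Iterate Convergence of Neural Actor-Critic under Markovian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaur et al. (2024) proved that an actor-critic (AC) algorithm with multi-layer networks, Markovian data and continuous spaces has a globally $\epsilon$-optimal last iterate after $\tilde O(\epsilon^{-3})$ samples, up to error floors from the actor class, the critic class and the network width. Later work reached $\tilde O(\epsilon^{-2})$, which is optimal in the worst case. We give an AC algorithm whose last iterate needs, with high probability,

$$\tilde O\Big(\frac1\epsilon+\frac{v}{\epsilon^2}\Big)$$

samples and $O(\log^3(1/\epsilon))$ policy updates. Here $v$ is the sum of the one-step variance of the optimal value function, the squared approximation error of the critic, and a term that vanishes with the width. Deterministic dynamics and an accurate critic therefore give $\tilde O(\epsilon^{-1})$. Neither the critic class nor the width leaves an error floor. The theorem covers discounted reward, and also average reward on one uninterrupted trajectory. For discounted reward we prove matching lower bounds.

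## 1 Introduction

Actor-critic algorithms improve a policy $\pi_\lambda$ along an estimate of the gradient of its return $J(\lambda)$, formed with a learned value function. The purpose of the critic is to reduce noise. In the global analyses of neural AC, however, it appears only as a cost. Its error is added to the final optimality gap, and the rate is at best that of methods with no critic.

Gaur et al. (2024) proposed five requirements for a realistic analysis, abbreviated MMCLG: **M**ulti-layer networks, **M**arkovian sampling, **C**ontinuous spaces, the **L**ast iterate and **G**lobal optimality. For a critic of width $m$ and depth $D$, their main theorem bounds the gap by

$$\epsilon+\tilde O(\sqrt{\epsilon_{bias}})+\tilde O(\sqrt{\epsilon_{approx}})+\tilde O(m^{-1/12}D^{7/2}),$$

using $\tilde O(\epsilon^{-3})$ samples and $\tilde O(\epsilon^{-1})$ policy updates. Table 1 compares this with the best known bounds.

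**Table 1.** Global guarantees for general policy classes. Every row has a floor of order $\sqrt{\epsilon_{bias}}$ from the actor class. We always have $v=O(1)$.

| Reference | Last iterate | Neural critic | No critic floor | Sample complexity |
|---|---|---|---|---|
| Gaur et al. (2024) | ✓ | ✓ | ✗ | $\tilde O(\epsilon^{-3})$ |
| Ganesh et al. (2025) | ✗ | ✓ | ✗ | $\tilde O(\epsilon^{-2})$ |
| Naskar & Aggarwal (2026) | ✗ | ✓ | ✗ | $\tilde O(\epsilon^{-2})$ |
| Fatkhullin et al. (2023); Cesani et al. (2026) | ✓ | ✗ | no critic | $\tilde O(\epsilon^{-2})$ |
| **This work** | ✓ | ✓ | ✓ | $\tilde O(\epsilon^{-1}+v\epsilon^{-2})$ |

Cesani et al. (2026) also prove a worst-case $\Omega(\epsilon^{-2})$ lower bound. Further progress must therefore identify what causes the $\epsilon^{-2}$ term, which leads to our question.

*Can a neural critic provably bring the sample complexity below $\epsilon^{-2}$ under the MMCLG criteria, and by how much?*

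Our contributions answer both parts.

- **A rate that scales with the noise.** Theorem 1 gives the bound $\tilde O(\epsilon^{-1}+v\epsilon^{-2})$. The approximation error and finite width of the critic enter only through $v$. A poor critic of fixed width still gives $\tilde O(\epsilon^{-2})$, with no critic floor.
- **Polylogarithmically many policy updates.** We show that the curvature of $J$ is controlled by the current optimality gap, for every policy class with a bounded Lipschitz score. Normalized steps of constant length then shrink the gap geometrically. The iterates stay in a superlevel set of $J$, so the Fisher and compatibility conditions are needed only there.
- **Matching lower bounds.** Theorem 2 shows that the $1/\epsilon$ term, the transition variance term and the critic error term are each unavoidable, even when $\epsilon_{bias}=0$.

## 2 Related Works

**Policy Gradient:** The compatibility condition is due to Agarwal et al. (2021). Ding et al. (2022) combined it with Fisher non-degeneracy to obtain weak gradient domination. Under that inequality, last-iterate $\tilde O(\epsilon^{-2})$ bounds are known using Hessian-vector products (Fatkhullin et al., 2023) or importance weights (Cesani et al., 2026). Our algorithm uses neither. Naskar et al. (2026) showed that imposing both conditions on all of $\mathbb R^d$ already places every policy within the bias floor. Our superlevel-set assumptions avoid this objection, as the example in Appendix E.1 shows.

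**Actor Critic:** The closest results are those of Gaur et al. (2024), Ganesh et al. (2025) and, for average reward, Naskar & Aggarwal (2026). Labbi et al. (2026) prove that a critic reduces variance and obtain $\tilde O(1/\epsilon)$ for entropy-regularized AC. Our objective is unregularized. Bounds governed by the variance of $V^*$ are known for optimistic tabular methods (Zanette & Brunskill, 2019). We know of none for neural AC.

**Last Iterate Convergence:** Mei et al. (2021) used non-uniform smoothness to prove linear convergence of normalized exact gradients for tabular softmax policies. Vaswani & Babanezhad (2025) study smoothness that scales with the objective value. Lemma 5 is a property of this kind for general policies on continuous spaces.

**Traces and Markov Sampling:** The components of our algorithm are classical.

- Multiplying a temporal difference (TD) error by a trace of scores goes back to Kimura & Kobayashi (1998); see also Baxter & Bartlett (2001) and Schulman et al. (2016). The mean is insensitive to the critic because of the shaping identity of Ng et al. (1999).
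- Greensmith et al. (2004) train value functions as control variates.
- Our critic uses the residual gradient of Baird (1995), analyzed pathwise as in Cesa-Bianchi et al. (1996) and Li (2008).
- Using one TD error per block resembles the data dropping of Ganesh et al. (2025).

The new step is to bound both the curvature and the variance under the *learned* critic in terms of the current gap, and to combine the two bounds in one recursion.

## 3 Problem Formulation

Consider an MDP with Borel state and action spaces $\mathcal S,\mathcal A$, transition kernel $P$, reward $r:\mathcal S\times\mathcal A\to[0,1]$, initial law $\nu$ and $\gamma\in(0,1]$. We write $\mu f=\int f\,d\mu$ and $\|f\|_\mu^2=\mu(f^2)$.

**Markovian Sampling.** After playing $a$ in state $s$, the learner observes $r(s,a)$ and $s'\sim P(\cdot|s,a)$. The chain continues from $s'$ with probability $\gamma$, and from a fresh draw from $\nu$ otherwise. Let $\zeta^\pi$ be the stationary state-action law of this chain under policy $\pi$, and set

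$$J(\pi)=\zeta^\pi r .$$

For $\gamma<1$ this is the usual sampling chain of discounted AC (Xu et al., 2020). The law $\zeta^\pi$ is then the discounted visitation distribution $d_\nu^\pi$, under which Gaur et al. analyze their actor step, and $J$ is $1-\gamma$ times the discounted return. For $\gamma=1$ there are no restarts and $J$ is the average reward.

Set $c^\pi=0$ if $\gamma<1$ and $c^\pi=J(\pi)$ if $\gamma=1$. Along trajectories of $P$ without restarts, define

$$Q^\pi(s,a)=\sum_{t\ge1}\gamma^{t-1}\,\mathbb E[r(s_t,a_t)-c^\pi\mid s_1=s,a_1=a].$$

Let $V^\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}Q^\pi(s,a)$ and $A^\pi=Q^\pi-V^\pi$. Then $Q^\pi=r-c^\pi+\gamma PV^\pi$. We assume that there is an optimal stationary policy $\pi^*$, meaning that $\Delta:=V^*-Q^*\ge0$ everywhere.

The policies $\pi_\lambda$, $\lambda\in\mathbb R^d$, have positive densities with score $\psi_\lambda=\nabla_\lambda\log\pi_\lambda$. The parametrization is arbitrary and may be a multi-layer network. We abbreviate $\pi_\lambda$ to $\lambda$ in superscripts and write $\delta(\lambda)=J^*-J(\lambda)$.

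By stationarity, every bounded $V$ and every constant $c$ satisfy

$$\zeta^\pi(r-c+\gamma PV-V)=J(\pi)-c-(1-\gamma)\nu V. \tag{1}$$

Take $(V,c)=(V^{\pi'},c^{\pi'})$ and subtract the case $\pi=\pi'$. This gives the performance difference identity $\zeta^\pi A^{\pi'}=J(\pi)-J(\pi')$. In particular,

$$\delta(\lambda)=\zeta^*A^\lambda=\zeta^\lambda\Delta. \tag{2}$$

**Neural Network Parametrization.** The critic $Q_\theta$ has parameters in a closed ball $\Theta'$ of radius $R$. The analysis uses only three constants, defined by requiring, at every input and for all $\theta,\theta'\in\Theta'$,

$$|Q_\theta|\le Q_{\max},\qquad\|\nabla Q_\theta\|\le G,\qquad|Q_{\theta'}-Q_\theta-\langle\nabla Q_\theta,\theta'-\theta\rangle|\le\epsilon_{lin}. \tag{3}$$

Any architecture can be used, and $\epsilon_{lin}$ need not be small.

For a concrete network, scale the input $x_0=(s,a)$ into the unit ball of $\mathbb R^{d_0}$ and let

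$$y_l=W_lx_{l-1}+b_l,\qquad x_l=m^{-1/2}\phi(y_l)\quad(1\le l\le D),\qquad f_\theta=b_{out}^\top x_D .$$

The entries of $W_l$ and $b_l$ are initialized as $N(0,1)$ and those of $b_{out}$ as $\mathrm{Unif}(-1,1)$, all independently. Only $\theta=(W_1,\dots,W_D)$ is trained, within Frobenius distance $R$ of its initial value $\theta_0$. The critic is $Q_\theta=Q_0+f_\theta-f_{\theta_0}$ for a fixed constant $Q_0$. Call $\phi$ *smooth* if $|\phi(0)|\le1$ and both $\phi$ and $\phi'$ are 1-Lipschitz.

**Proposition 1.** *There is a constant $C_0=C_0(D,R,d_0)$ such that for $m\ge C_0$, with probability at least $1-1/m$, (3) holds with $Q_{\max}=|Q_0|+C_0$, $G=C_0$ and*

$$\epsilon_{lin}^2\le C_0\,m^{-1}\log m\ \ (\phi\text{ smooth}),\qquad\epsilon_{lin}^2\le C_0\,m^{-1/3}\log m\ \ (\phi=\mathrm{ReLU}).$$

Estimates of this type are standard (Allen-Zhu et al., 2019; Liu et al., 2020). Appendix D.6 gives a proof because we need uniformity over a continuum of inputs. From now on the initialization is fixed.

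## 4 Actor Critic Algorithm

The critic parameter is $w=(\theta,c)\in\mathcal W=\Theta'\times[0,1]$, where $c$ is a reward offset. Let $\Pi$ be the Euclidean projection onto $\mathcal W$.

---

**Algorithm 1** Trace Actor with a Residual Gradient Critic

**Input:** iterations $K$, batch size $n$, block length $h$, step sizes $\alpha,\beta'$, initial $\lambda_1$ and $w\in\mathcal W$.

For $k=1,\dots,K$:

1. For $j=1,\dots,n$:
   - Continue the chain for $h$ steps under $\pi_{\lambda_k}$. Call these steps $(s_1,a_1),\dots,(s_h,a_h)$, and let $s'$ be the observed successor of $(s_h,a_h)$.
   - Set $z_j=\sum_{t=1}^h\psi_{\lambda_k}(s_t,a_t)$.
   - Draw $\tilde a\sim\pi_{\lambda_k}(\cdot|s_h)$ and $\tilde a'\sim\pi_{\lambda_k}(\cdot|s')$ independently, without playing them.
   - Define $e_j(\theta,c)=r(s_h,a_h)-c+\gamma Q_\theta(s',\tilde a')-Q_\theta(s_h,\tilde a)$.
   - Record $\hat e_j=e_j(w)$, then update $w\leftarrow\Pi\big(w-\beta'\hat e_j\nabla e_j(w)\big)$.
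2. Set $d_k=\frac1n\sum_{j=1}^nz_j\hat e_j$.
3. Set $\lambda_{k+1}=\lambda_k+\alpha\,d_k/\|d_k\|$, with $0/0=0$.

**Output:** $\pi_{\lambda_{K+1}}$.

---

The algorithm uses $Knh$ consecutive transitions and $Kn$ critic steps. It keeps the normalized actor update of Gaur et al. and changes three things. The step length is constant. The TD error is multiplied by a trace of scores, so the critic has almost no effect on the mean of $d_k$. The critic descends the squared TD error, which is the quantity that controls the variance of $d_k$. The known bias of residual gradients as estimators of $Q^\lambda$ is therefore harmless.

## 5 Theoretical Analysis: Global Convergence

### 5.1 Assumptions

Fix a level $\bar\delta\in[\delta(\lambda_1),\infty]$ and let $\Lambda=\{\lambda:\delta(\lambda)\le\bar\delta\}$.

**Assumption 1.** For all $\lambda,\lambda'\in\mathbb R^d$ and all $(s,a)$:

(i) $\|\psi_\lambda(s,a)-\psi_{\lambda'}(s,a)\|\le\beta\|\lambda-\lambda'\|$;

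(ii) $\|\psi_\lambda(s,a)\|\le M_g$;

(iii) if $\lambda\in\Lambda$, then $F(\lambda):=\zeta^\lambda(\psi_\lambda\psi_\lambda^\top)\succeq\mu_fI_d$, where $\mu_f>0$.

These are the conditions of Gaur et al. Put $\kappa=M_g/\mu_f$. Since $\mu_f\le M_g^2$, we have $\kappa M_g\ge1$.

**Assumption 2.** There is $\tau\ge1$ such that, for $\pi^*$ and every $\pi_\lambda$, the sampled chain satisfies

$$d_{TV}\big(\mathbb P((s_t,a_t)\in\cdot\mid s_1=s),\,\zeta^\pi\big)\le e^{1-t/\tau}\qquad\text{for all }s\text{ and }t\ge1 .$$

For $\gamma<1$ this holds automatically by coupling at the first restart, and we take $\tau=1/(1-\gamma)$. For $\gamma=1$ it is geometric mixing, as in Gaur et al. In both cases $|Q^\pi|\le\sum_{t\ge0}\min(1,e^{1-t/\tau})\le3\tau$, so $0\le\Delta\le6\tau$.

**Assumption 3.** For all $\lambda\in\Lambda$, $\ \|A^\lambda-\psi_\lambda^\top F(\lambda)^{-1}\nabla J(\lambda)\|_{\zeta^*}^2\le\epsilon_{bias}$.

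This is their compatibility condition, written for the normalized return.

**Assumption 4.** For all $\lambda\in\Lambda$,

$$\mathbb E_{(s,a)\sim\zeta^\lambda}\mathrm{Var}_{s'\sim P(\cdot|s,a)}V^*(s')\le\sigma^2,\qquad\min_{\theta\in\Theta'}\ \min_{f\in\{Q^\lambda,V^*\}}\|Q_\theta-f\|^2_{\zeta^\lambda}\le\epsilon_{critic}.$$

This only names two constants, since it always holds with $\sigma=3\tau$ and $\epsilon_{critic}=(Q_{\max}+3\tau)^2$. Deterministic dynamics give $\sigma=0$, however random the policy and the initial state are. For $\epsilon_{critic}$ to be small, it is enough to approximate the single function $V^*$.

The Bellman completeness condition of Gaur et al., read under $\zeta^\lambda$, implies $\epsilon_{critic}\le\epsilon_{approx}/(1-\sqrt\gamma)^2$. This is because the Bellman operator is a $\sqrt\gamma$-contraction in $L^2(\zeta^\lambda)$.

The next inequality is essentially that of Ding et al. (2022). It is the only place where the Fisher and compatibility conditions enter.

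**Lemma 1.** *For $\lambda\in\Lambda$, $\ \delta(\lambda)\le\sqrt{\epsilon_{bias}}+\kappa\|\nabla J(\lambda)\|$.*

*Proof.* By (2), Assumption 3 and Jensen's inequality, $\delta(\lambda)\le\sqrt{\epsilon_{bias}}+M_g\|F(\lambda)^{-1}\nabla J(\lambda)\|$. Now apply Assumption 1(iii). ∎

### 5.2 Main Result

Define

$$v=\sigma^2+\epsilon_{critic}+\epsilon_{lin}^2,\qquad B=\tau+2Q_{\max}+(2G+1)(2R+1).$$

Throughout, $C$ denotes an absolute constant that may change from line to line.

**Theorem 1.** *Let Assumptions 1–4 and (3) hold. Let $\eta\in(0,1]$, $p\in(0,1)$, $n\ge3$ and $K\ge1$. Put*

$$h=\lceil\tau\log n\rceil,\qquad L=h^2(M_g^2+\beta),\qquad\Gamma=\kappa\sqrt L,\qquad\ell=\log(4K/p),$$

*and run Algorithm 1 with $\alpha=\eta/(4\kappa L)$ and $\beta'=1/(4G^2+1)$. Let*

$$\mathcal E=(1+\eta)\sqrt{\epsilon_{bias}}+C\,\Gamma\sqrt{\frac{v\ell}{n}}+C\Big(\frac{\Gamma^2h^3}{\eta}+\Gamma B\Big)\frac{\ell}{n}.$$

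*If $\mathcal E\le\bar\delta$, then with probability at least $1-p$ all iterates lie in $\Lambda$ and*

$$J^*-J(\lambda_{k+1})\le\exp\Big(-\frac{\eta k}{8\Gamma^2}\Big)+\mathcal E\qquad\text{for all }k\le K .$$

*In particular, fix $\eta$, $p$ and the problem constants, and let $(1+\eta)\sqrt{\epsilon_{bias}}+\epsilon\le\bar\delta$. Then $K=O(\log^3(1/\epsilon))$ and $n=\tilde O(\epsilon^{-1}+v\epsilon^{-2})$ give*

$$J^*-J(\lambda_{K+1})\le(1+\eta)\sqrt{\epsilon_{bias}}+\epsilon$$

*with sample complexity*

$$Knh=\tilde O\Big(\frac1\epsilon+\frac{\sigma^2+\epsilon_{critic}+\epsilon_{lin}^2}{\epsilon^2}\Big).$$

The notation $\tilde O$ hides logarithms of $1/\epsilon$ and $1/p$, and polynomials in $M_g,\beta,1/\mu_f,1/\eta$ and $B$. The condition $\mathcal E\le\bar\delta$ fails only when the initial policy already has gap below $\mathcal E$. If one instead assumes that the iterates stay in some set on which the assumptions hold, as earlier work does, the same proof applies without this condition.

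Two special cases show the improvement.

- **Any bounded critic.** We can always take $v=O(B^2)$. So $\tilde O(\epsilon^{-2})$ samples suffice with no approximation requirement and a width independent of $\epsilon$. The bound of Gaur et al. needs $\epsilon_{approx}\lesssim\epsilon^2$ and $m\gtrsim\epsilon^{-12}$ to reach the same accuracy.
- **Low noise.** If $\sigma^2+\epsilon_{critic}=O(\epsilon)$, then $\tilde O(\epsilon^{-1})$ samples suffice. By Proposition 1, width $\tilde O(\epsilon^{-1})$ is enough for smooth activations and $\tilde O(\epsilon^{-3})$ for ReLU.

The next theorem shows that the dependence on $\epsilon$, $\sigma^2$ and $\epsilon_{critic}$ is optimal up to logarithms.

**Theorem 2.** *For every $\gamma\in[1/2,1)$ there is $c_\gamma>0$ with the following property. For all $\epsilon\in(0,c_\gamma]$ and $\varsigma\in(0,1/4]$ there are three families of MDPs. Each family has a common policy class and a common critic class, with $\epsilon_{lin}=0$ and $B\le1/c_\gamma$. All members satisfy Assumptions 1–4 with $M_g=\beta=1$, $\mu_f\ge c_\gamma$, $\epsilon_{bias}=0$, $\bar\delta=\delta(\lambda_1)\ge2\epsilon$, and the parameters below.*

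| Family | $\sigma^2$ | $\epsilon_{critic}$ | Lower bound on $T$ |
|---|---|---|---|
| (a) | $\varsigma^2$ | $0$ | $c_\gamma\varsigma^2/\epsilon^2$ |
| (b) | $0$ | $\varsigma^2$ | $c_\gamma\varsigma^2/\epsilon^2$ |
| (c) | $0$ | $0$ | $c_\gamma/\epsilon$ |

*Suppose an algorithm draws at most $T$ initial states from $\nu$ and, on every member of a family, returns an $\epsilon$-optimal policy with probability at least $3/4$. Then $T$ is at least the bound shown. The algorithm may know the family, restart at will and return any stationary policy.*

Family (b) shows that deterministic dynamics alone do not give the fast rate: an accurate critic class is also needed. Since the theorem counts draws from $\nu$, it also shows that restarts cannot be avoided when $\gamma<1$.

## 6 Proof Sketch of Theorem 1

The argument has an actor part and a critic part. Both use the identity $\delta(\lambda)=\zeta^\lambda\Delta$, which writes the gap as the mean of a *nonnegative* function. Full proofs are in Appendices C and D.

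**Bounding the Last Iterate Gap:** Moving from $\lambda$ to $\lambda+u$ multiplies the probability of a block of $h$ steps by at most $1+\langle z,u\rangle+L\|u\|^2$. Integrating against $\Delta\ge0$ gives

$$\delta(\lambda+u)\le\delta(\lambda)-\langle\nabla J(\lambda),u\rangle+L\|u\|^2\,\delta(\lambda)+O(1/n).$$

Ordinary smoothness lacks the factor $\delta(\lambda)$ in the quadratic term and forces steps of length $O(\epsilon)$. With this factor, a step of length $1/\mathrm{polylog}(1/\epsilon)$ removes a comparable fraction of the gap, provided the gradient error is small relative to the gap.

**Bounding the Error from the Critic:** The TD error of $V^*$ is $-\Delta$ plus transition noise, so its second moment is $O(\delta+\sigma^2)$. The same holds for $Q^\lambda$ up to logarithms. On every sample path, the cumulative squared TD error of the critic is at most a constant times that of the best parameter, plus $O(1+n\epsilon_{lin}^2)$. Martingale concentration then gives

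$$\|d_k-\nabla J(\lambda_k)\|=\tilde O\Big(\sqrt{\frac{v+\delta(\lambda_k)}{n}}+\frac1n\Big).$$

This is small relative to a gap of size $\epsilon$ once $n$ is of order $1/\epsilon+v/\epsilon^2$, up to logarithms.

## 7 Conclusions

Neural actor-critic can meet the MMCLG criteria with $\tilde O(\epsilon^{-1}+v\epsilon^{-2})$ samples and polylogarithmically many policy updates. The quality of the critic determines the speed of learning but does not limit the final accuracy.

The result has several limits. The polynomial dependence on $\tau$ is not optimized, and the constant in Proposition 1 is exponential in the depth. The bias floor carries a factor $1+\eta$, which the critic-free bound of Cesani et al. (2026) avoids. For $\gamma=1$ the algorithm needs an upper bound on $\tau$, and we prove no lower bound in that case.

## Impact Statement

This work is theoretical, and we foresee no direct societal effects.

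# Appendix

## A Supplementary Lemmas

Here $\mathbb E_{j-1}$ denotes conditional expectation in a filtration, sums run over $j\le n$, and $x>0$.

**Lemma 2.** *Let $Y_j\in[0,b]$ be adapted. Each of the following holds with probability at least $1-e^{-x}$:*

$$\sum Y_j\le2\sum\mathbb E_{j-1}Y_j+bx,\qquad\sum\mathbb E_{j-1}Y_j\le2\sum Y_j+2bx .$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\big(\sum(Y_j-2\mathbb E_{j-1}Y_j)/b\big)$ and $\exp\big(\sum(\frac12\mathbb E_{j-1}Y_j-Y_j)/b\big)$ have mean at most one. Apply Markov's inequality. ∎

**Lemma 3** (Pinelis, 1994, Theorem 3.4, in Bernstein form). *Let $X_j$ be martingale differences in a Euclidean space with $\|X_j\|\le b$, and let $W>0$. Then*

$$\mathbb P\Big(\big\|\textstyle\sum X_j\big\|>\sqrt{2Wx}+bx\ \text{ and }\ \sum\mathbb E_{j-1}\|X_j\|^2\le W\Big)\le2e^{-x}.$$

The cited theorem assumes that the variance bound holds almost surely. The form above follows by stopping before the predictable sum exceeds $W$.

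## B Supporting Lemmas

The parameters are those of Theorem 1, so $h\ge\tau$ and $e^{-h/\tau}\le1/n$. Write $z=\sum_{t=1}^h\psi_\lambda(s_t,a_t)$, and let $\mathbb E^\lambda$ denote expectation for the sampled chain under $\pi_\lambda$.

**Lemma 4** (Traces estimate stationary gradients). *Let $f$ be a fixed measurable function with $|f|\le b$. Then $\lambda\mapsto\zeta^\lambda f$ is differentiable, and for every $\lambda$ and every law of $s_1$,*

$$\big\|\mathbb E^\lambda[z\,f(s_h,a_h)]-\nabla(\zeta^\lambda f)\big\|\le41M_gbh/n .$$

**Lemma 5** (Curvature scales with the gap). *If $\|u\|\le1/(hM_g)$, then*

$$\delta(\lambda+u)\le(1+L\|u\|^2)\,\delta(\lambda)-\langle\nabla J(\lambda),u\rangle+C\tau/n .$$

**Lemma 6** (A good critic exists). *Let $\lambda\in\Lambda$, and let $e(w)$ be the TD error of Algorithm 1 under $\pi_\lambda$ when $(s_h,a_h)\sim\zeta^\lambda$. Some $w^\circ\in\mathcal W$ satisfies*

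$$\mathbb E\,e(w^\circ)^2\le C\big(\sigma^2+\epsilon_{critic}+h^3\delta(\lambda)+\tau^2/n^2\big).$$

**Lemma 7** (The learned critic competes with it). *In each iteration, on every sample path and for every $w^\circ\in\mathcal W$,*

$$\sum_j\hat e_j^2\le2B^2+8\sum_je_j(w^\circ)^2+32n\epsilon_{lin}^2 .$$

**Lemma 8** (Gradient error). *Condition on the history before iteration $k$, and suppose $\lambda_k\in\Lambda$. With probability at least $1-p/K$,*

$$\|d_k-\nabla J(\lambda_k)\|\le ChM_g\Big(\sqrt{\frac{(v+h^3\delta(\lambda_k))\,\ell}{n}}+\frac{B\ell}{n}\Big). \tag{4}$$

## C Proof of Theorem 1

By Lemma 8 and a union bound, with probability at least $1-p$ the bound (4) holds at every $k\le K$ for which $\lambda_k\in\Lambda$. We work on this event. Write $\delta_k=\delta(\lambda_k)$ and $E_k=\|d_k-\nabla J(\lambda_k)\|$.

Suppose $\lambda_k\in\Lambda$. The usual estimate for normalized steps is

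$$\Big\langle\nabla J(\lambda_k),\frac{d_k}{\|d_k\|}\Big\rangle\ge\|d_k\|-E_k\ge\|\nabla J(\lambda_k)\|-2E_k,$$

and it also holds when $d_k=0$. Since $\kappa M_g\ge1$, we have $\alpha\le1/(hM_g)$. Lemma 5 therefore gives

$$\delta_{k+1}\le\delta_k-\alpha\|\nabla J(\lambda_k)\|+2\alpha E_k+L\alpha^2\delta_k+C\tau/n .$$

Put $\rho=\alpha/\kappa=\eta/(4\Gamma^2)\le1/4$, so that $L\alpha^2=\rho\eta/4$. By Lemma 1,

$$\delta_{k+1}\le\Big(1-\rho+\frac{\rho\eta}{4}\Big)\delta_k+\rho\Big(\sqrt{\epsilon_{bias}}+2\kappa E_k+\frac{C\tau\Gamma^2}{\eta n}\Big). \tag{5}$$

Next use (4), the bounds $\kappa hM_g\le\Gamma$ and $\tau\le h$, and the inequality $a\sqrt{\delta_k}\le\eta\delta_k/4+a^2/\eta$. They give

$$2\kappa E_k+\frac{C\tau\Gamma^2}{\eta n}\le\frac\eta4\delta_k+S,\qquad S:=C\Gamma\sqrt{\frac{v\ell}n}+C\Big(\frac{\Gamma^2h^3}\eta+\Gamma B\Big)\frac\ell n .$$

Fix the constant in the theorem so that $\mathcal E=(1+\eta)\sqrt{\epsilon_{bias}}+2S$, and let $\rho'=\rho(1-\eta/2)$. Since $(1-\eta/2)^{-1}\le1+\eta\le2$, inequality (5) yields

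$$\delta_{k+1}\le(1-\rho')\delta_k+\rho\big(\sqrt{\epsilon_{bias}}+S\big)\le(1-\rho')\delta_k+\rho'\mathcal E. \tag{6}$$

Both $\delta_k$ and $\mathcal E$ are at most $\bar\delta$, so $\lambda_{k+1}\in\Lambda$. As $\lambda_1\in\Lambda$, induction shows that (6) holds for all $k\le K$. Iterating it, with $\delta_1\le1$ and $\rho'\ge\eta/(8\Gamma^2)$, proves the first claim.

For the second claim take $K=\lceil8\Gamma^2\eta^{-1}\log(2/\epsilon)\rceil$. Since $h$ and $\Gamma$ are $O(\log n)$, some $n=\tilde O(\epsilon^{-1}+v\epsilon^{-2})$ makes $2S\le\epsilon/2$. For this $n$ we have $K=O(\log^3(1/\epsilon))$. ∎

## D Proof of Supporting Lemmas

Let $\mathsf K$ be the transition operator of the sampled state-action chain under $\pi_\lambda$. By Assumption 2, every $f$ with $|f|\le b$ satisfies

$$|\mathsf K^if-\zeta^\lambda f|\le2b\,e^{1-i/\tau}\qquad(i\ge0). \tag{7}$$

For a fixed law of $s_1$, the likelihood ratio of $h$ steps under $\pi_{\lambda+u}$ against $\pi_\lambda$ is $e^X$, where $X=\sum_{t=1}^h\log\frac{\pi_{\lambda+u}(a_t|s_t)}{\pi_\lambda(a_t|s_t)}$. Assumption 1(i) and (ii) give

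$$|X|\le hM_g\|u\|,\qquad|X-\langle z,u\rangle|\le h\beta\|u\|^2/2 . \tag{8}$$

### D.1 Proof of Lemma 4

Fix the law of $s_1$. For the moment let $h\ge\tau$ be any integer, and put $\Phi_h(\lambda)=\mathbb E^\lambda f(s_h,a_h)$. By (8), $\Phi_h$ is differentiable and $\nabla\Phi_h=\mathbb E^\lambda[zf(s_h,a_h)]$.

Set $\chi_i=\psi_\lambda\,(\mathsf K^if-\zeta^\lambda f)$. The score has mean zero at each state, so the Markov property gives

$$\nabla\Phi_h=\sum_{i=0}^{h-1}\mathbb E^\lambda\chi_i(s_{h-i},a_{h-i}).$$

By (7), $\|\chi_i\|\le2M_gb\,e^{1-i/\tau}$. Assumption 2 then implies

$$\|\mathbb E^\lambda\chi_i(s_{h-i},a_{h-i})-\zeta^\lambda\chi_i\|\le4M_gb\,e^{1-i/\tau}e^{1-(h-i)/\tau}=4e^2M_gb\,e^{-h/\tau}.$$

Also $\sum_{i\ge h}\|\zeta^\lambda\chi_i\|\le4eM_gb\tau e^{-h/\tau}$. Hence, uniformly in $\lambda$,

$$\Big\|\nabla\Phi_h-\sum_{i\ge0}\zeta^\lambda\chi_i\Big\|\le41M_gbh\,e^{-h/\tau}.$$

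As $h\to\infty$, $\Phi_h(\lambda)\to\zeta^\lambda f$ and the gradients converge uniformly. So $\zeta^\lambda f$ is differentiable, with gradient $\sum_i\zeta^\lambda\chi_i$. Taking $h=\lceil\tau\log n\rceil$ finishes the proof. ∎

### D.2 Proof of Lemma 5

Draw $s_1$ from the state marginal of $\zeta^\lambda$, and write $\Delta_h=\Delta(s_h,a_h)$. By (2) and stationarity, $\mathbb E^\lambda\Delta_h=\delta(\lambda)$. By (2) and Assumption 2 for $\pi_{\lambda+u}$,

$$\delta(\lambda+u)\le\mathbb E^{\lambda+u}\Delta_h+6e\tau/n=\mathbb E^\lambda[e^X\Delta_h]+6e\tau/n .$$

By (8) we have $|X|\le1$, and so $e^X\le1+X+X^2\le1+\langle z,u\rangle+L\|u\|^2$. Because $\Delta_h\ge0$,

$$\mathbb E^\lambda[e^X\Delta_h]\le(1+L\|u\|^2)\,\delta(\lambda)+\langle\mathbb E^\lambda[z\Delta_h],u\rangle .$$

By (2), $\nabla(\zeta^\lambda\Delta)=-\nabla J(\lambda)$. Lemma 4 with $f=\Delta$, together with $\|u\|\le1/(hM_g)$, bounds the last term by $-\langle\nabla J(\lambda),u\rangle+246\tau/n$. ∎

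### D.3 Proof of Lemma 6

Write $\zeta=\zeta^\lambda$ and $\delta=\delta(\lambda)$. Let $(s,a)\sim\zeta$, and draw $s',\tilde a,\tilde a'$ as in Algorithm 1. For a bounded $f$ and a constant $c$, put

$$e[f,c]=r(s,a)-c+\gamma f(s',\tilde a')-f(s,\tilde a).$$

The pair $(s,\tilde a)$ has law $\zeta$. By stationarity, $\gamma$ times the law of $(s',\tilde a')$ is at most $\zeta$. Thus every bounded $f$ satisfies

$$\|\gamma f(s',\tilde a')-f(s,\tilde a)\|_{L^2}\le2\|f\|_\zeta . \tag{9}$$

*The target $V^*$.* We have $e[V^*,c^*]=-\Delta(s,a)+\gamma\big(V^*(s')-PV^*(s,a)\big)$. The two terms are orthogonal, and $\zeta(\Delta^2)\le6\tau\delta$. Hence

$$\mathbb E\,e[V^*,c^*]^2\le6\tau\delta+\sigma^2. \tag{10}$$

*The target $Q^\lambda$.* Let $U=V^*-Q^\lambda$, so $|U|\le6\tau$. The Bellman equations give

$$U=\Delta+\gamma P(V^*-V^\lambda)+c^\lambda-c^*=\Delta+\mathsf KU+\text{const},$$

because the restart part of $\mathsf KU$ is constant. Iterating, $U=\sum_{i<h}\mathsf K^i\Delta+\mathsf K^hU+\text{const}$. The operator $\mathsf K$ does not increase $\|\cdot\|_\zeta$. With (7), this gives

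$$\|U-\zeta U\|_\zeta\le h\sqrt{6\tau\delta}+12e\tau/n. \tag{11}$$

The variable $e[Q^\lambda,c^\lambda]$ has mean zero, so adding a constant cannot reduce its $L^2$ norm. Up to a constant, it equals $e[V^*,c^*]-\gamma U(s',\tilde a')+U(s,\tilde a)$. Applying (9) to $U-\zeta U$ gives

$$\|e[Q^\lambda,c^\lambda]\|_{L^2}\le\|e[V^*,c^*]\|_{L^2}+2\|U-\zeta U\|_\zeta. \tag{12}$$

Finally, take $\theta^\circ$ and $f\in\{Q^\lambda,V^*\}$ from Assumption 4, and let $c^\circ$ be $c^\lambda$ or $c^*$ accordingly. With $w^\circ=(\theta^\circ,c^\circ)$, inequality (9) gives $\|e(w^\circ)-e[f,c^\circ]\|_{L^2}\le2\sqrt{\epsilon_{critic}}$. Combine this with (10)–(12) and $\tau\le h$. ∎

### D.4 Proof of Lemma 7

Let $w_j$ be the parameter before the $j$th update. By (3), $\|\nabla e_j\|^2\le4G^2+1=1/\beta'$. Also by (3),

$$\langle\nabla e_j(w_j),w_j-w^\circ\rangle=\hat e_j-t_j\quad\text{for some }t_j\text{ with }|t_j-e_j(w^\circ)|\le2\epsilon_{lin}.$$

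Projection is nonexpansive, so

$$\|w_{j+1}-w^\circ\|^2-\|w_j-w^\circ\|^2\le-2\beta'\hat e_j(\hat e_j-t_j)+\beta'\hat e_j^2\le-\tfrac12\beta'\hat e_j^2+2\beta't_j^2 .$$

Sum over $j$ and use $\|w_1-w^\circ\|^2\le4R^2+1$. This gives

$$\sum_j\hat e_j^2\le2(4G^2+1)(4R^2+1)+4\sum_jt_j^2 .$$

The claim follows from $t_j^2\le2e_j(w^\circ)^2+8\epsilon_{lin}^2$. ∎

### D.5 Proof of Lemma 8

Write $\lambda=\lambda_k$. Let $\mathbb E_{j-1}$ condition on everything up to and including the first state of block $j$. This information determines $w_j=(\theta_j,c_j)$. Note that $|e_j(w)|\le B$ on $\mathcal W$ and $\|z_j\|\le hM_g$.

*Bias.* Let $V_j(s)=\mathbb E_{a\sim\pi_\lambda(\cdot|s)}Q_{\theta_j}(s,a)$ and $f_j=r-c_j+\gamma PV_j-V_j$. Averaging over $s',\tilde a,\tilde a'$ gives $\mathbb E_{j-1}[z_j\hat e_j]=\mathbb E_{j-1}[z_jf_j(s_h,a_h)]$.

Hold the function $f_j$ fixed. By (1), $\zeta^{\lambda'}f_j-J(\lambda')$ does not depend on $\lambda'$. Lemma 4 therefore yields

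$$\|\mathbb E_{j-1}[z_j\hat e_j]-\nabla J(\lambda)\|\le41M_gBh/n. \tag{13}$$

*Variance.* Take $w^\circ$ from Lemma 6. It depends only on $\lambda$. Put

$$Z=n\big(v+h^3\delta(\lambda)\big)+B^2\ell .$$

By Assumption 2, $\mathbb E_{j-1}e_j(w^\circ)^2$ exceeds its stationary value by at most $3B^2/n$. Lemma 6 and $\tau\le B$ then give $\sum_j\mathbb E_{j-1}e_j(w^\circ)^2\le CZ$.

Apply in turn the first part of Lemma 2, Lemma 7, and the second part of Lemma 2. With probability at least $1-2e^{-\ell}$, they give

$$\sum_je_j(w^\circ)^2\le CZ,\qquad\sum_j\hat e_j^2\le CZ,\qquad\sum_j\mathbb E_{j-1}\hat e_j^2\le CZ .$$

*Concentration.* The martingale differences $X_j=z_j\hat e_j-\mathbb E_{j-1}[z_j\hat e_j]$ have norm at most $2hM_gB$. On the preceding event, $\sum_j\mathbb E_{j-1}\|X_j\|^2\le Ch^2M_g^2Z$. By Lemma 3, outside a further event of probability $2e^{-\ell}$,

$$\Big\|\sum_jX_j\Big\|\le ChM_g\big(\sqrt{Z\ell}+B\ell\big).$$

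Dividing by $n$ and adding (13) gives (4). The total failure probability is at most $4e^{-\ell}=p/K$. ∎

### D.6 Proof of Proposition 1

Here $\lesssim$ hides constants depending on $D,R,d_0$, and a superscript $0$ denotes the value at $\theta_0$. For ReLU, $\phi'(y)=\mathbf 1\{y>0\}$. We use three events, each of which fails with probability at most $1/(3m)$ when $m$ is large. Let $\mathcal N$ be a $1/m$-net of the input ball with $|\mathcal N|\le(3m)^{d_0}$.

*Step 1: norms.* The first event is that $\|W_l^0\|_{op}\le3\sqrt m$ and $\|b_l\|\le3\sqrt m$ for all $l$. By Gaussian concentration it fails with probability at most $2De^{-m/2}$. On this event, for $m\ge R^2$, we have $\|W_l\|_{op}\le4\sqrt m$ throughout $\Theta'$, and

$$\|x_l\|\le4+4\|x_{l-1}\|,\qquad\|y_l-y_l^0\|\le R\|x_{l-1}\|+3\|y_{l-1}-y_{l-1}^0\|,$$

where the last term is absent for $l=1$. Hence $\|x_l\|\lesssim1$, $\|y_l-y_l^0\|\lesssim1$, $\|x_l-x_l^0\|\lesssim m^{-1/2}$ and $|f_\theta-f_{\theta_0}|\lesssim1$. Similarly, $y_l^0$ is $3^l\sqrt m$-Lipschitz in the input.

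With $\Sigma_l=\mathrm{diag}\,\phi'(y_l)$, backpropagation reads

$$u_D=b_{out},\qquad u_{l-1}=m^{-1/2}W_l^\top\Sigma_lu_l,\qquad\nabla_{W_l}f_\theta=m^{-1/2}\Sigma_lu_lx_{l-1}^\top .$$

So $\|u_l\|\lesssim\sqrt m$ and $\|\nabla f_\theta\|\lesssim1$. This proves the bounds on $Q_{\max}$ and $G$.

*Step 2: coordinates of $u_l^0$.* Condition on the initial weights $W_l^0$ and biases $b_l$. Each coordinate of $u_l^0$ is the inner product of $b_{out}$ with a vector of norm at most $3^D$. By Hoeffding's inequality, polynomially many such products are simultaneously $\lesssim\sqrt{\log m}$. This is the second event, applied as follows.

- For smooth $\phi$, use the inputs in $\mathcal N$. The recursion and Step 1 show that $u_l^0$ is $O(m)$-Lipschitz in the input, so the bound extends to all inputs.
- For ReLU, $u_l^0$ depends on the input only through the activation pattern. Given the patterns of earlier layers, $y_l^0$ is affine in the input, so by Sauer's lemma it has at most $(m+1)^{d_0}$ patterns. Use all of the at most $(m+1)^{d_0D}$ full patterns.

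In both cases $\|u_l^0\|_\infty\lesssim\sqrt{\log m}$ at every input.

*Step 3: change in $\phi'$.* We claim that $\|\phi'(y_l)-\phi'(y_l^0)\|\lesssim N_m$, where $N_m=1$ for smooth $\phi$ and $N_m=m^{1/3}$ for ReLU. The smooth case follows from Step 1.

For ReLU, fix an input and condition on $W_l^0$ and the earlier layers. The coordinates of $y_l^0$ are then independent, with densities below $1/2$. By Chernoff's bound, at most $4m^{2/3}$ of them lie in $[-2m^{-1/3},2m^{-1/3}]$, except with probability $\exp(-2m^{2/3}/3)$. The third event is that this holds for all $l$ and all inputs in $\mathcal N$.

By the Lipschitz bound in Step 1, every input then has at most $4m^{2/3}$ coordinates in $[-m^{-1/3},m^{-1/3}]$. At most $m^{2/3}\|y_l-y_l^0\|^2\lesssim m^{2/3}$ other coordinates can change sign. This proves the claim.

*Step 4: linearization.* We have

$$\|\Sigma_lu_l-\Sigma_l^0u_l^0\|\le\|u_l-u_l^0\|+\|\phi'(y_l)-\phi'(y_l^0)\|\,\|u_l^0\|_\infty,$$

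$$\|u_{l-1}-u_{l-1}^0\|\le4\|\Sigma_lu_l-\Sigma_l^0u_l^0\|+Rm^{-1/2}\|u_l^0\| .$$

By backward induction from $u_D=u_D^0$, both left sides are $\lesssim N_m\sqrt{\log m}$. Therefore $\|\nabla f_\theta-\nabla f_{\theta_0}\|\lesssim N_m\sqrt{\log m/m}$ on $\Theta'$. Integrating along the segment from $\theta$ to $\theta'$ gives $\epsilon_{lin}\lesssim N_m\sqrt{\log m/m}$.

This integration is also valid for ReLU. Along the segment, each preactivation is continuous and piecewise polynomial. On each piece it either vanishes identically or has finitely many zeros, so the chain rule holds at all but finitely many points. ∎

## E Proof of Theorem 2

### E.1 A policy class with zero bias

Let $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. Let $X$ have density proportional to $e^{-H}$, and put $I=\mathbb E\,H'(X)^2\in(0,1)$.

Identify an action $y\in[-1,1]$ with $x\in[-\infty,\infty]$ through $y=\tanh(x/2)$. The policy $\pi_\lambda$, $\lambda\in\mathbb R$, plays $x=\lambda+X$. Its density in $y$ is proportional to $e^{-H(x-\lambda)}\cosh^2(x/2)$, which extends to a positive continuous function on $[-1,1]$. The score is $H'(x-\lambda)$, and it equals $\pm1$ at $y=\pm1$. Thus $M_g=\beta=1$, and the Fisher information is $I$.

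Define a nonincreasing loss $g$ with values in $[0,1]$ by

$$g(x)=1\quad(x<-1),\qquad g(x)=(1-I)e^{-I(x+1)}\quad(x\ge-1).$$

Then $g(\infty)=0$, and $\bar g(\lambda):=\mathbb E\,g(\lambda+X)$ is strictly decreasing. With $c_0=g(0)>0$, monotonicity gives

$$g(x)+g(-x)\ge c_0,\qquad\bar g(0)\ge c_0/2. \tag{14}$$

For $\lambda\ge0$, the density of $\lambda+X$ on $(-\infty,-1)$ is proportional to $e^x$. The functions $1$ and $(1-I)e^{-I(x+1)}$ have the same integral against $e^x$ on that interval. Consequently

$$\bar g(\lambda)=(1-I)\,\mathbb E\,e^{-I(\lambda+X+1)}=\bar g(0)e^{-I\lambda}\qquad(\lambda\ge0). \tag{15}$$

**Example.** Take any kernel $P$, any $\gamma<1$ and any measurable $U:\mathcal S\to[-\frac18,\frac18]$. Let $r=\frac12+U-\gamma PU-g/4$, and use $\pi_\lambda$ at every state. Then:

- $V^*=U+\frac1{2(1-\gamma)}$, and the optimal action is $y=1$;
- $A^\lambda=(\bar g(\lambda)-g)/4$ and $\delta(\lambda)=\bar g(\lambda)/4$;
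- by (15), $F^{-1}\nabla J=\bar g(\lambda)/4$ for $\lambda\ge0$.

So with $\lambda_1=0$, our assumptions hold on $\Lambda=[0,\infty)$ with $\epsilon_{bias}=0$, while the initial gap is a positive constant.

### E.2 The three families

Let $q=4\epsilon/(c_0(1-\gamma))$, and take $c_\gamma$ small enough that $q\le1/8$. Each MDP has a hidden sign $\omega\in\{\pm1\}$. Actions are pairs $(y,o)\in[-1,1]\times[0,1)$.

The law $\nu$ is uniform on $N$ *decision states*, which are entered only by a restart. At these states, $\pi_\lambda$ draws $y$ as in E.1 and $o$ uniformly. At all other states actions have no effect and the policy does not depend on $\lambda$. There is an absorbing state $\bot$ with reward $1/2$ and value $V_0=\frac1{2(1-\gamma)}$. Let $p_\varsigma$ be the density $\varsigma^{-1}\cos^2\big(\pi\xi/(2\varsigma)\big)$ on $[-\varsigma,\varsigma]$.

**(a)** A decision state pays $1/2$ and moves to the real-valued state $s'=\xi-qg(\omega x)/\gamma\in[-\frac12,\frac12]$, with a fresh $\xi\sim p_\varsigma$. That state pays $1/2+s'$ and moves to $\bot$. Then $V^*(s')=V_0+s'$, and $V^*=V_0$ elsewhere, for both signs. The critic class is $\{V^*\}$. So Assumption 4 holds with $\sigma^2=\varsigma^2$ and $\epsilon_{critic}=0$.

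**(b)** A decision state $s$ has a hidden number $\xi_s\in[-\varsigma,\varsigma]$. It pays $1/2+\xi_s-qg(\omega x)$ and moves to $\bot$. Then $V^*(s)=V_0+\xi_s$. The critic class is $\{V_0\}$. So Assumption 4 holds with $\sigma=0$ and $\epsilon_{critic}=\varsigma^2$.

**(c)** A decision state $s$ has a hidden number $O_s\in[0,1)$. It pays

$$\tfrac12-\tfrac12\,\mathbf 1\{(o+O_s)\bmod1<2qg(\omega x)\}$$

and moves to $\bot$. Then $V^*\equiv V_0$. The critic class is $\{V_0\}$. So $\sigma=\epsilon_{critic}=0$.

In each case (3) holds with $G=R=\epsilon_{lin}=0$ and $Q_{\max}=1/(1-\gamma)$.

We now check the remaining assumptions. Let $\pi^*$ play $y=\omega$. At a decision state, the average of $\Delta$ over $o$ is $qg(\omega x)$. At every other state $\Delta=A^\lambda=\psi_\lambda=0$. Decision states have stationary mass $1-\gamma$, and $Q^\lambda=Q^*$. Since $X$ is symmetric,

$$F(\lambda)=(1-\gamma)I,\qquad\delta(\lambda)=(1-\gamma)q\,\bar g(\omega\lambda),\qquad A^\lambda\big(s,(\omega,o)\big)=q\,\bar g(\omega\lambda),$$

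where $s$ is any decision state.

Take $\lambda_1=0$ and $\bar\delta=\delta(0)$. By (14), $\bar\delta\ge2\epsilon$, and $\Lambda=\{\lambda:\omega\lambda\ge0\}$. On $\Lambda$, equation (15) gives $F^{-1}\nabla J=\omega q\,\bar g(\omega\lambda)$. The score at $y=\omega$ equals $\omega$. Hence $\epsilon_{bias}=0$.

### E.3 The testing argument

We use Le Cam's two-point method. Draw $\omega$ uniformly, each $\xi_s$ from $p_\varsigma$ and each $O_s$ uniformly, all independently. Let $\chi=5q^2/\varsigma^2$ in (a) and (b), and $\chi=2q$ in (c). Suppose that $T\le1/(32\chi)$.

Draw the $T$ initial states in advance and condition on their being distinct. This event has probability at least $1-T^2/N$ and is independent of the hidden variables. Each draw then yields at most one observation that depends on $\omega$, with noise independent of the past. Given the past and the action, we bound the Hellinger affinity between its laws under the two signs.

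- In (a) and (b), the two laws are translates of $p_\varsigma$ at distance at most $2q$. Since $\|(\sqrt{p_\varsigma})'\|_{L^2}=\pi/(2\varsigma)$, the affinity is at least $1-\frac12(\pi q/\varsigma)^2\ge1-\chi$.
- In (c), they are Bernoulli laws with means at most $2q$, so the affinity is at least $1-\chi$.

Integrating out the observations from last to first, the affinity between the laws of the full transcripts is at least $1-T\chi$. Their total variation distance is therefore at most $\sqrt{2T\chi}\le1/4$.

For the returned policy $\hat\pi$, let $\hat g_\pm=\mathbb E_{s\sim\nu,\,a\sim\hat\pi(\cdot|s)}\,g(\pm x)$. By (14), $\hat g_++\hat g_-\ge c_0$. Hence

$$\mathbb P\big(\hat g_\omega\ge c_0/2\big)\ge\tfrac12\big(1-\tfrac14\big)=\tfrac38. \tag{16}$$

In (a) and (b), the gap of $\hat\pi$ is $(1-\gamma)q\hat g_\omega$. On the event in (16), this is at least $2\epsilon$.

In (c), condition on $\omega$ and the transcript. The numbers $O_s$ at unvisited states are still independent and uniform. The contribution of those states to the gap has mean at least $(1-\gamma)q(\hat g_\omega-T/N)$ and variance at most $1/N$. By Chebyshev's inequality, on the event in (16) the gap exceeds $\epsilon$ with conditional probability tending to one as $N\to\infty$, uniformly over algorithms.

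Choose $N$ large, depending only on $\epsilon,\varsigma,\gamma$. Then the algorithm fails with probability greater than $1/4$ under the prior, and so it does on some member of the family. Success therefore requires $T>1/(32\chi)$. Substituting $q=4\epsilon/(c_0(1-\gamma))$ gives the three bounds. ∎
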